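# Mean extragradient algorithms with prescribed weights: strong convergence on all problems forces a bilevel limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extragradient algorithms in which each step starts from a convex combination of all earlier iterates and may be followed by a damped step for a strongly monotone Lipschitz upper-level operator. The weights are prescribed in advance, and the newest iterate has positive weight. For step sizes in a compact subinterval of $(0,1/L)$, we determine exactly which weights give norm convergence on all solvable monotone $L$-Lipschitz variational inequalities. The criterion in infinite dimension differs from that in finite dimension at least two by one condition on a Markov chain formed from the weights. We also prove a converse to the usual strong convergence theorems, without a lower bound on the steps. If such an algorithm converges strongly on all problems in an infinite-dimensional Hilbert space, then its limit always solves a bilevel variational inequality with an explicit strongly monotone upper level.

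*2020 Mathematics Subject Classification.* 47J25, 65K15, 47H09.

*Key words and phrases.* Bilevel variational inequality, extragradient algorithm, Mann's mean value process, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two, and $C\subset\mathcal H$ is nonempty, closed and convex. For $G:\mathcal H\to\mathcal H$ put
$$S=\mathrm{Sol}(G,C)=\{s\in C:\ \langle G(s),y-s\rangle\ge0\ \ \forall y\in C\}.$$
Given $F:C\to\mathcal H$, the *bilevel variational inequality* $BVI(F)$ asks for
$$x^*\in S\quad\text{with}\quad\langle F(x^*),s-x^*\rangle\ge0\quad\forall s\in S.$$
For $F(x)=x-u$, its solution is the projection of $u$ onto $S$. For gradients of convex functions, it is a bilevel minimization problem.

Korpelevich's extragradient method [16] finds a point of $S$ in $\mathbb R^n$. Anh, Kim and Muu [2] built on it an algorithm for $BVI(F)$, and Anh [1] proposed a version for Hilbert spaces. Its inner loop, taken from [22], has the form
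$$w^{k+1}=\epsilon_kx^0+\beta_kw^k+\gamma_kT_kw^k,\qquad \epsilon_k+\beta_k+\gamma_k=1,\tag{1.1}$$
where $T_k$ is an extragradient step. The last statement of that paper, [1, Corollary 3.9], asserts that strong convergence survives when both the upper level and the anchor $x^0$ are removed. This suggests a general question: *can averaging produce strong convergence without solving a bilevel problem?*

The existing evidence concerns individual recursions. Anchored, viscosity and hybrid steepest descent methods [13, 17, 19, 21] converge strongly, and their limits solve bilevel problems. Unanchored methods can fail to converge strongly [12, 14], as Bauschke and Tung recently showed for Cesàro means of firmly nonexpansive iterates and for FISTA [5, 6]. Exact parameter conditions are known for Halpern's iteration of an averaged mapping [8, 13, 20].

Mann's original process [18] allows an arbitrary averaging matrix. For general matrices, the convergence theorems known to us give sufficient conditions for weak convergence, or for strong convergence under extra hypotheses on the problem [7, 9].

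We answer the question for general matrices. Fix $L>0$, and call a problem $(C,G,F,x^0)$ *admissible* if:

- $(A_1)$ $G$ is monotone and $L$-Lipschitz on $\mathcal H$;
- $(A_2)$ $S\ne\emptyset$;
- $(A_3)$ $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz on $C$, with $L_F^2<2\beta$.

The last inequality can always be arranged by scaling $F$.

For the algorithms defined in Section 2, with steps bounded away from $0$ and $1/L$, Theorem 3.8 gives necessary and sufficient conditions for norm convergence on all admissible problems. It does so in both finite and infinite dimension. Even when the steps vanish, it shows that norm convergence on all problems in infinite dimension forces the limit to solve $BVI(\Phi)$, where
$$\Phi(x)=c_\partial F(x)+\sum_{k\ge0}c_k(x-x^k).\tag{1.2}$$
Here $x^k$ are the iterates, and $(c_\partial,c_0,c_1,\dots)$ is a probability vector determined by the weights alone.

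Consequently, [1, Corollary 3.9] is false in infinite dimension, and no other choice of its prescribed relaxation parameters repairs it. We also obtain the exact criterion for Mann's process with firmly nonexpansive mappings. Negative (inertial) weights and weights chosen during the run are outside our results.

The next section describes the algorithms and the conditions on their weights.

## 2. Preliminaries

**Definition 2.1.** A mapping $\varphi$ is *$\beta$-strongly monotone* if $\langle\varphi(x)-\varphi(y),x-y\rangle\ge\beta\|x-y\|^2$ on its domain, with $\beta>0$. It is *monotone* if this holds with $\beta=0$. It is *firmly nonexpansive* if $\langle\varphi(x)-\varphi(y),x-y\rangle\ge\|\varphi(x)-\varphi(y)\|^2$.

We write $Pr_C$ for the metric projection and use the following standard facts (see [4]).

- $(P_1)$ $Pr_C$ is nonexpansive, and $p=Pr_C(x)$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.
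- $(P_2)$ Under $(A_1)$, $S=\{s\in C:\langle G(y),s-y\rangle\le0\ \forall y\in C\}$. In particular, $S$ is closed and convex.
- $(P_3)$ Under $(A_3)$, $Q=I-F$ is Lipschitz with constant $q=(1-2\beta+L_F^2)^{1/2}<1$.

**Algorithm 2.2.** *Initialization.* Independently of the problem, choose for $k\ge1$ numbers $a_{kj}\ge0$ $(0\le j<k)$, $\theta_k\in[0,1)$ and $\lambda_k>0$ such that
$$\sum_{j<k}a_{kj}=1,\qquad a_{k,k-1}>0,\qquad \kappa:=1-L\sup_k\lambda_k>0.$$
Given $x^0\in\mathcal H$, perform the following steps for $k=1,2,\dots$

*Step 1.* Form the mean $w^k=\sum_{j<k}a_{kj}x^j$.

*Step 2.* Compute $y^k=Pr_C(w^k-\lambda_kG(w^k))$ and $z^k=Pr_C(w^k-\lambda_kG(y^k))$.

*Step 3.* Set $x^k=z^k-\theta_kF(z^k)=(1-\theta_k)z^k+\theta_kQ(z^k)$.

**Remark 2.3.** With $\theta_k\equiv0$, this is Mann's process for the extragradient step. It includes Korpelevich's method, recursion (1.1) with $\gamma_k>0$, and Ishikawa-type schemes with their stages numbered consecutively. With $a_{k,k-1}=1$, it is a hybrid steepest descent method.

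**Definition 2.4.** Algorithm 2.2 is *convergent in $\mathcal H$* if, on every admissible problem in $\mathcal H$, the sequence $\{x^k\}$ converges in norm to a point of $S$.

Let $E=\{0,1,2,\dots\}\cup\{\partial\}$. Put
$$p_{nk}=(1-\theta_n)a_{nk}\quad(k<n),\qquad p_{nk}=0\quad(k\ge n),\qquad p_{n\partial}=\theta_n.$$
Let $P=(p_{nk})_{n,k\ge0}$, and let $(h_{nk})$ be the lower triangular inverse of $I-P$:
$$h_{nn}=1,\qquad h_{nk}=\sum_{k\le j<n}p_{nj}h_{jk}=\sum_{k<j\le n}h_{nj}p_{jk}\quad(k<n).\tag{2.1}$$
Our conditions are:

- $(C_1)$ $\lim_np_{nk}=0$ for every $k\in E$;
- $(C_2)$ $h_k:=\lim_nh_{nk}$ exists for every $k\ge0$;
- $(C_3)$ the row vector $h=(h_k)$ satisfies $h=0$ or $hP\ne h$.

When they hold, the coefficients in (1.2) are
$$c_k=h_k-\sum_{j>k}h_jp_{jk},\qquad c_\partial=1-\sum_{k\ge0}c_k.\tag{2.2}$$

**Remark 2.5.** Consider the Markov chain that moves from $n\ge1$ to $k\in E$ with probability $p_{nk}$ and stops at $0$ or $\partial$. Then $h_{nk}\in[0,1]$ is the probability of visiting $k$ from $n$. Backward chains of this kind were used in [10] to estimate residuals. Formula (2.2) is the charge in the Riesz decomposition of $h$ (see [15]).

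Two consequences will be used repeatedly. By (2.1),
$$h_{n0}\ge h_{nk}\prod_{j=1}^kp_{j,j-1},\tag{2.3}$$
and the product is positive. Under $(C_1)$, every bounded real sequence satisfies
$$\limsup_n\sum_{k<n}a_{nk}\xi_k\le\limsup_k\xi_k.\tag{2.4}$$

## 3. Convergence results

Put $r_k=\min\{1,\|w^k-y^k\|/\lambda_k\}$. For $s\in S$, let $R_s=\max\{1,\|x^0-s\|,\|F(s)\|/(1-q)\}$.

**Lemma 3.1.** *On an admissible problem, the following hold for every $s\in S$.*

(i) $\|z^k-s\|^2\le\|w^k-s\|^2-\kappa\lambda_k^2r_k^2$.

(ii) *The points $x^k,w^k,z^k,Q(z^k)$ lie within distance $R_s$ of $s$, and*
$$\|x^n-s\|^2+\kappa(1-\theta_n)\lambda_n^2r_n^2\le\sum_{k<n}p_{nk}\|x^k-s\|^2+\theta_nR_s^2.\tag{3.1}$$

(iii) *There is a constant $B$ with $\|x^k-w^k\|\le B(r_k+\theta_k)$. If $r_{k_i}\to0$ and $w^{k_i}\rightharpoonup w$, then $w\in S$.*

*Proof.* Korpelevich's inequality ([16]; see [1, Lemma 3.2]) states that
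$$\|z^k-s\|^2\le\|w^k-s\|^2-(1-\lambda_kL)\big(\|w^k-y^k\|^2+\|y^k-z^k\|^2\big).$$
This gives (i). Since $\|Q(z)-s\|\le q\|z-s\|+\|F(s)\|$, the bounds in (ii) follow by induction. Convexity of $\|\cdot\|^2$ then gives (3.1).

We have $\|x^k-z^k\|\le2R_s\theta_k$ and $\|z^k-y^k\|\le\lambda_kL\|w^k-y^k\|$. Thus $\|z^k-w^k\|\le2r_k/L$ when $r_k<1$, while $\|z^k-w^k\|\le2R_s$ always. This proves the bound in (iii).

For $y\in C$ and $r_k<1$, monotonicity and $(P_1)$ give
$$\langle G(y),y^k-y\rangle\le\langle G(y^k),y^k-y\rangle\le(L+\lambda_k^{-1})\|w^k-y^k\|\,\|y^k-y\|\le2r_k\|y^k-y\|.$$
Along the given subsequence, $y^{k_i}\rightharpoonup w\in C$. Hence $w\in S$ by $(P_2)$. $\square$

For $N\ge0$, let $E_N=\{0,\dots,N,\partial\}$ and
$$(\Delta_Ng)_j=g_j-\sum_{N<i<j}p_{ji}g_i\quad(j>N),\qquad c^N_{nk}=\sum_{N<j\le n}h_{nj}p_{jk}\quad(n>N,\ k\in E_N).$$
The two identities in (2.1) give
$$\sum_{N<j\le n}h_{nj}(\Delta_Ng)_j=g_n,\qquad(\Delta_Nc^N_{\cdot k})_j=p_{jk}.\tag{3.2}$$
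Taking $g\equiv1$ shows that $(c^N_{nk})_{k\in E_N}$ is a probability vector. It is the law of the first state in $E_N$ visited from $n$. For real numbers $(g_k)_{k\in E}$, (3.2) also yields
$$g_n\le\sum_{k\in E}p_{nk}g_k\ \ \forall n>N\quad\Longrightarrow\quad g_n\le\sum_{k\in E_N}c^N_{nk}g_k\ \ \forall n>N.\tag{3.3}$$
The same implication holds with $\ge$ or $=$.

**Lemma 3.2.** *Under $(C_2)$, the limits $c^N_k=\lim_nc^N_{nk}$ exist and are nonincreasing in $N$.*

(i) *If $(C_3)$ holds, then (2.2) defines a probability vector, and $c^N_k\to c_k$ for all $k\in E$.*

(ii) *If $(C_3)$ fails, then $c^N_k\to0$ for all $k\in E$.*

*Proof.* For $k\le N$, (2.1) gives $c^N_{nk}=h_{nk}-\sum_{k<j\le N}h_{nj}p_{jk}$. Hence these terms converge, and so does $c^N_{n\partial}$. Monotonicity in $N$ is clear from the definition.

Put $\hat c_k=\lim_Nc^N_k$ and $\sigma=\sum_{k\in E}\hat c_k\le1$. For $k\ge0$ we have $\hat c_k=h_k-(hP)_k$.

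Let $K<N<n$ and $k\in E_K$. Apply (3.3), with equality, to the sequence equal to $c^K_{jk}$ for $j>K$ and to the indicator of $k$ on $E_K$. Letting $n\to\infty$ gives
$$c^K_k=c^N_k+\sum_{K<j\le N}c^N_jc^K_{jk}.$$
As $N\to\infty$, the probability vectors $c^N$ converge pointwise to $\hat c$, and mass $1-\sigma$ escapes to infinity. Since $c^K_{jk}\to c^K_k$ as $j\to\infty$, it follows that
$$c^K_k=\hat c_k+\sum_{j>K}\hat c_jc^K_{jk}+(1-\sigma)c^K_k.$$
Now let $K\to\infty$. We get $(1-\sigma)\hat c_k=0$ for every $k\in E$, so $\sigma\in\{0,1\}$.

If $\sigma=0$, then $hP=h$. Also $h\ne0$, since $h=0$ would give $c^N_\partial=1$ for all $N$.

If $\sigma=1$ and $hP=h$, then $\hat c_\partial=1$. Hence $c^N_\partial=1$ and $h_N=c^N_N=0$ for all $N$.

Thus $(C_3)$ is equivalent to $\sigma=1$, and both assertions follow. $\square$

The next estimate will show that the different anchors in (1.2) act, on average, at the same point.

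**Lemma 3.3.** *Let $n>M$, $\Delta=\Delta_M$ and $e=\Delta1$. Suppose that, at all indices greater than $M$,*
$$0\le f\le1,\qquad\Delta f\le e,\qquad|\phi|\le\eta\le1,\qquad|\Delta\phi|\le e.$$
*Then $\big|\sum_{M<j\le n}h_{nj}f_j(\Delta\phi)_j\big|\le5\sqrt\eta$.*

*Proof.* Write $[g]=\sum_{M<j\le n}h_{nj}g_j$. By (3.2), $[\Delta g]=g_n$ and $[e]=1$. In particular,
$$[\,|\Delta f|\,]=2[(\Delta f)_+]-f_n\le2.$$
Consider the positive semidefinite form
$$\Gamma(\phi,f)_j=\sum_{M<i<j}p_{ji}(\phi_i-\phi_j)(f_i-f_j)+e_j\phi_jf_j.$$
Expansion gives $\Gamma(\phi,f)=\phi\Delta f+f\Delta\phi-\Delta(\phi f)$. Consequently $[\Gamma(\phi,\phi)]\le2\eta$ and $[\Gamma(f,f)]\le2$. By the Cauchy–Schwarz inequality,
$$|[f\Delta\phi]|\le|[\Gamma(\phi,f)]|+|[\phi\Delta f]|+|\phi_nf_n|\le2\sqrt\eta+2\eta+\eta.\qquad\square$$

**Lemma 3.4.** *Assume $(C_1)$–$(C_3)$. On an admissible problem, $BVI(\Phi)$ has a unique solution $x^*$. Moreover, $x^n\to x^*$ in norm in each of the following cases:*

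(a) *$\{x^n\}$ converges weakly to a point of $S$;*

(b) *$p_{nk}/\lambda_n^2\to0$ as $n\to\infty$, for every $k\in E$.*

*Proof.* By $(P_1)$, the solutions of $BVI(\Phi)$ are the fixed points of the contraction
$$x\mapsto Pr_S\Big(\sum_{k\ge0}c_kx^k+c_\partial Q(x)\Big)$$
of $S$. So $x^*$ exists and is unique. Translate the problem so that $x^*=0$, and put $x^\partial=Q(0)$ and $R=R_0$. Then
$$\Big\langle\sum_{k\in E}c_kx^k,\ s\Big\rangle\le0\qquad\forall s\in S.\tag{3.4}$$
Let $d=\limsup\|x^n\|$, and fix a free ultrafilter $\mathcal U$ along which $\|x^n\|\to d$. Put $\tau_N=1-\sum_{k\in E_N}c_k$, so that $\tau_N\to0$.

*Step 1: limiting means.* For a bounded real sequence $\xi$ and $k\in E_N$, define
$$\mathcal M^N_k(\xi)=\lim_{n\to\mathcal U}\sum_{N<j\le n}h_{nj}p_{jk}\xi_j.$$
For $N'>N$, the difference $\mathcal M^N_k(\xi)-\mathcal M^{N'}_k(\xi)$ equals $\sum_{N<j\le N'}h_jp_{jk}\xi_j$, whose coefficients sum to $c^N_k-c^{N'}_k$. Hence $\mathcal M_k=\lim_N\mathcal M^N_k$ is a well-defined positive linear functional, with
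$$|\mathcal M^N_k(\xi)-\mathcal M_k(\xi)|\le(c^N_k-c_k)\sup_j|\xi_j|,\qquad\mathcal M_k(\xi)\le c_k\limsup_j\xi_j.\tag{3.5}$$
In particular, $\mathcal M_k(\xi)=c_k\lim_j\xi_j$ for convergent $\xi$. Below, $\mathcal M_k$ always acts on the index $j$.

*Step 2: the main inequality.* Use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ twice. Since $\|Q(z^j)-x^\partial\|\le q\|z^j\|$ and $\|z^j\|\le\|w^j\|$, we obtain, for $j>N$,
$$\|x^j\|^2\le(1-\theta_j+q\theta_j)\|w^j\|^2+2\theta_j\langle x^\partial,x^j\rangle,$$
$$\|w^j\|^2\le\sum_{N<i<j}a_{ji}\|x^i\|^2+2\sum_{k\le N}a_{jk}\langle x^k,w^j\rangle.$$
Thus the sequence $g_j=\|x^j\|^2$ satisfies
$$(\Delta_Ng)_j\le p_{j\partial}\big(q\|w^j\|^2+2\langle x^\partial,x^j\rangle\big)+2\sum_{k\le N}p_{jk}\langle x^k,w^j\rangle.$$
Multiply by $h_{nj}$, sum using (3.2), and pass to the limit along $\mathcal U$. By (3.5), replacing each $\mathcal M^N_k$ by $\mathcal M_k$ costs at most $3R^2\tau_N$ in total. Also $\limsup\|w^j\|\le d$ by (2.4). Letting $N\to\infty$ gives
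$$(1-q)d^2\le2\mathcal M_\partial(\langle x^\partial,x^j\rangle)+2\sum_{k\ge0}\mathcal M_k(\langle x^k,w^j\rangle).\tag{3.6}$$
It therefore suffices to find one point $\bar s\in S$ such that
$$\mathcal M_k(\langle v,x^j\rangle)=\mathcal M_k(\langle v,w^j\rangle)=c_k\langle v,\bar s\rangle\qquad\forall k\in E,\ v\in\mathcal H.\tag{3.7}$$
Indeed, (3.4) and (3.6) then force $d=0$.

In case (a), $\{w^j\}$ has the same weak limit as $\{x^j\}$ by (2.4), so (3.7) holds. From now on assume (b).

*Step 3: each mean lies in $S$.* Summing (3.1) by means of (3.2), with $N=0$, gives
$$\kappa\sum_{j=1}^nh_{nj}(1-\theta_j)\lambda_j^2r_j^2\le R^2.$$
By (b), $\mathcal M_k(r_j^2)=0$, and hence $\mathcal M_k(r_j)=0$. By Lemma 3.1(iii) and the Riesz representation theorem, there are vectors $m_k$ with $\|m_k\|\le c_kR$ and
$$\mathcal M_k(\langle v,x^j\rangle)=\mathcal M_k(\langle v,w^j\rangle)=\langle v,m_k\rangle\qquad\forall v\in\mathcal H.$$

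Suppose that $c_k>0$ and $m_k/c_k\notin S$. Choose $v$ and $\alpha$ with
$$\sup_{s\in S}\langle v,s\rangle<\alpha<\langle v,m_k\rangle/c_k.$$
By weak compactness and Lemma 3.1(iii), $\langle v,w^j\rangle\le\alpha$ whenever $r_j$ is small enough. Hence $\langle v,w^j\rangle\le\alpha+B'r_j$ for all $j$ and some constant $B'$. Applying $\mathcal M_k$ gives a contradiction. Thus $m_k/c_k\in S$ whenever $c_k>0$.

*Step 4: the means coincide.* Fix distinct $k,l\in E$ with $c_k,c_l>0$, and fix $s\in S$. For $N$ with $k,l\in E_N$, and for $j>N$, put
$$f_j=\|x^j-s\|^2/R_s^2,\qquad\phi_j=c^N_lc^N_{jk}-c^N_kc^N_{jl}.$$
Then $|\phi_j|\le1$ and $\phi_j\to0$. For $j>M>N$, (3.2) gives
$$(\Delta_M\phi)_j=c^N_lp_{jk}-c^N_kp_{jl}+\sum_{N<i\le M}p_{ji}\phi_i.$$
So $|\Delta_M\phi|\le\Delta_M1$. Also $\Delta_Mf\le\Delta_M1$ by (3.1). Lemma 3.3 yields
$$|c^N_l\mathcal M^M_k(f)-c^N_k\mathcal M^M_l(f)|\le5\sup_{j>M}|\phi_j|^{1/2}+\sum_{N<i\le M}c^M_i.$$
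The last sum equals $1-\sum_{i\in E_N}c^M_i\le\tau_N$. Letting $M\to\infty$ and then $N\to\infty$, we get
$$c_l\mathcal M_k(\|x^j-s\|^2)=c_k\mathcal M_l(\|x^j-s\|^2).$$
Subtracting the same identity for another point $s'\in S$ gives
$$\langle m_k/c_k-m_l/c_l,\ s-s'\rangle=0.$$
By Step 3, we may take $s=m_k/c_k$ and $s'=m_l/c_l$. These points are therefore equal, which proves (3.7). $\square$

**Lemma 3.5.** *Let $\dim\mathcal H<\infty$ and $\inf_k\lambda_k>0$. If $(C_1)$ and $(C_2)$ hold, then Algorithm 2.2 is convergent in $\mathcal H$.*

*Proof.* By Lemma 3.4(b), we may assume that $(C_3)$ fails. For $s\in S$, put $f_k(s)=\|x^k-s\|^2$ and $\bar f(s)=\limsup_kf_k(s)$. By (3.1) and (3.3),
$$\bar f(s)\le\sum_{k\le N}c^N_kf_k(s)+c^N_\partial R_s^2.$$
By Lemma 3.2(ii), all the mass of $c^N$ escapes to infinity. Since $(f_k(s)-\bar f(s))_+\to0$, it follows that
$$\sum_{k\le N}c^N_k|f_k(s)-\bar f(s)|\to0.$$
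Let $\{s_i\}$ be dense in $S$. The last relation allows us to choose $k_m\ge m$ with $|f_{k_m}(s_i)-\bar f(s_i)|\le1/m$ for all $i\le m$.

By (3.1) and (2.4),
$$\limsup_n\big(f_n(s_1)+\kappa(1-\theta_n)\lambda_n^2r_n^2\big)\le\bar f(s_1).$$
Hence $r_{k_m}\to0$. By compactness and Lemma 3.1(iii), a subsequence of $\{x^{k_m}\}$ converges to some $\bar x\in S$. Thus $\bar f(s_i)=\|\bar x-s_i\|^2$, and $\limsup\|x^n-\bar x\|\le2\|\bar x-s_i\|$ for every $i$. Density gives $x^n\to\bar x$. $\square$

We turn to necessity. In all the test problems, $C=\mathcal H$ and $G$ is the gradient of a convex function.

**Lemma 3.6.** *If Algorithm 2.2 is convergent in $\mathcal H$, then $(C_1)$ and $(C_2)$ hold.*

*Proof.* Take a unit vector $x^0$, $G=\frac L2I$ and $F(x)=x-x^0$. Then $S=\{0\}$ and $x^n=\xi_nx^0$, where $\xi_n>0$ and $\xi_n\ge\theta_n+\frac12p_{nk}\xi_k$. Since $\xi_n\to0$, condition $(C_1)$ follows.

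Now take $F=I$, so that $x^n=(1-\theta_n)z^n$. For $G=0$ we have $x^n=h_{n0}x^0$, so $h_0$ exists.

For the remaining indices, let $\xi,\zeta$ be the coordinates along two orthonormal vectors, and let $x^0$ be the first of these vectors. For $0<\alpha<L/2$, $0\le b<L/4$ and $\omega>0$, take
$$G=\nabla\Big(\frac\alpha2\xi^2+\frac b2\psi^2\Big),\qquad\psi=(\xi+\zeta-\omega)_+.$$
These problems are admissible, and all generated points satisfy $\zeta\le0$.

First let $b=0$, and put $\eta_k=\xi(y^k)$. These numbers are positive, and they tend to zero by convergence and (2.4). Since $p_{k,k-1}>0$ for all $k$, each $\eta_k$ is a polynomial in $\alpha$ of degree exactly $2k-1$. We may therefore fix $\alpha$ so that the $\eta_k$ are pairwise distinct.

Given $\omega$, choose $K$ such that $\xi(w^k)\le\omega/2$ for $k>K$ when $b=0$. For small $b>0$, the numbers $\xi(x^k)$, $k\le K$, differ from their values at $b=0$ by at most $\omega/2$.

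This bound persists for $k>K$ by induction. Indeed, the bound at earlier indices gives $\xi(w^k)\le\omega$, and hence $\psi(w^k)=\psi(y^k)=0$. The step then multiplies $\xi(w^k)$ by the same factor in $(0,1]$ as for $b=0$.

Solving the recursion for $\zeta(x^n)$, we obtain
$$-\frac{\zeta(x^n)}b=\sum_{k=1}^Kh_{nk}(1-\theta_k)\lambda_k\psi(y^k)\qquad(n\ge K).$$
The left side converges as $n\to\infty$. As $b\to0$, the right side converges uniformly in $n$ to
$$\sum_{k\ge1}h_{nk}(1-\theta_k)\lambda_k(\eta_k-\omega)_+.$$
Hence this finite sum converges as $n\to\infty$, for every $\omega>0$. Arrange the $\eta_k$ in decreasing order and place $\omega$ between consecutive values. Induction along this order shows that every $\lim_nh_{nk}$ exists. $\square$

The next proof pushes the iterates along a weakly null curve of unit vectors, an idea from [12, 14]. We use the Gaussian curve of [5, 6].

**Lemma 3.7.** *If $\dim\mathcal H=\infty$ and Algorithm 2.2 is convergent in $\mathcal H$, then $(C_3)$ holds.*

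*Proof.* Conditions $(C_1)$ and $(C_2)$ hold by Lemma 3.6. Suppose that $(C_3)$ fails. Then $h\ne0$, so $h_0>0$ by (2.3).

For an orthonormal sequence $\{e_m\}$, let $u(t)=e^{-t^2/2}\sum_{m\ge0}t^me_m/\sqrt{m!}$. Then $\langle u(t),u(t')\rangle=e^{-(t-t')^2/2}$. Differentiation gives
$$\|u\|=\|u'\|=1,\qquad\|u''\|=\sqrt3,\qquad\langle u(t),u'(t')\rangle\ge0\quad(t\ge t').$$
Also $u(t)\rightharpoonup0$ as $t\to\infty$.

Choose $\delta_i>0$ with $\sum\delta_i=\infty$ and $\sum\delta_i^2\le h_0/10$. Set $t_0=0$ and $t_{i+1}=t_i+\delta_i$. Take $F=I$, $x^0=u(0)$, and
$$G_i(x)=-\sum_{l=0}^ib_l\big(-\langle x,u'(t_l)\rangle\big)_+u'(t_l)\qquad(0\le i\le\infty),$$
where the numbers $b_l>0$, with $\sum b_l\le L$, are chosen below.

Each of these problems is admissible and has $0$ as a solution. Its iterates $x_i^k$ therefore lie in the unit ball. For finite $i$, their limit $\ell_i$ lies in the solution set
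$$\{x:\langle x,u'(t_l)\rangle\ge0,\ 0\le l\le i\}.$$
Since $G_0$ vanishes on multiples of $u(0)$, we have $\ell_0=h_0u(0)$.

Set $b_0=L/2$. Once $b_0,\dots,b_i$ are fixed, make the following choices.

1. Choose $N_i\ge i$ with $\|x_i^k-\ell_i\|\le\delta_i^2$ for all $k\ge N_i$.
2. By Lemma 3.2(ii), choose $M_i>N_i$ with $\sum_{k\in E_{N_i}}c^{M_i}_k\le\delta_i^2$.
3. By continuity, choose $\rho_i>0$ such that adding terms with $\sum_{l>i}b_l\le\rho_i$ moves each of $x_i^0,\dots,x_i^{M_i}$ by at most $\delta_i^2$.

Put $b_{i+1}=2^{-i-2}\min\{L,\rho_0,\dots,\rho_i\}$. Then $\sum b_l\le L$, and $\sum_{l>i}b_l\le\rho_i$ for every $i$.

Let $v=u(t_{i+1})$. We have $\langle G_{i+1}(x),v\rangle\le0$ for all $x$. Hence $g_k=\langle x^k_{i+1},v\rangle$, with $g_\partial=0$, satisfies $g_n\ge\sum_kp_{nk}g_k$. By (3.3),
$$\langle\ell_{i+1},v\rangle\ge\sum_{k\in E_{M_i}}c^{M_i}_kg_k\ge\langle\ell_i,v\rangle-4\delta_i^2.$$
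For the second inequality, note that $g_k\ge\langle\ell_i,v\rangle-2\delta_i^2$ for $N_i<k\le M_i$. The other indices have total weight at most $\delta_i^2$ and satisfy $g_k\ge\langle\ell_i,v\rangle-2$.

Taylor's formula and $\langle\ell_i,u'(t_i)\rangle\ge0$ give $\langle\ell_i,v\rangle\ge\langle\ell_i,u(t_i)\rangle-\delta_i^2$. Consequently,
$$\langle\ell_i,u(t_i)\rangle\ge h_0-5\sum_l\delta_l^2\ge h_0/2\qquad\forall i.$$
Finally, $\|x_\infty^{N_i}-\ell_i\|\le2\delta_i^2$, so $\liminf_i\langle x_\infty^{N_i},u(t_i)\rangle\ge h_0/2$. Since $u(t_i)\rightharpoonup0$, the sequence $\{x^k_\infty\}$ cannot converge in norm. This is a contradiction. $\square$

**Theorem 3.8.** *Consider Algorithm 2.2 in a real Hilbert space $\mathcal H$ of dimension at least two.*

(a) *Suppose that $\dim\mathcal H=\infty$ and that the algorithm is convergent in $\mathcal H$. Then $(C_1)$–$(C_3)$ hold. On every admissible problem, the sequences $\{w^k\},\{x^k\},\{y^k\},\{z^k\}$ converge strongly to the unique solution of $BVI(\Phi)$, where $\Phi$ is the strongly monotone operator given by (1.2) and (2.2).*

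(b) *Let $\inf_k\lambda_k>0$. If $\dim\mathcal H<\infty$, the algorithm is convergent in $\mathcal H$ if and only if $(C_1)$ and $(C_2)$ hold. If $\dim\mathcal H=\infty$, it is convergent in $\mathcal H$ if and only if $(C_1)$–$(C_3)$ hold.*

(c) *Let $\inf_k\lambda_k>0$. The sequence $\{x^k\}$ converges strongly to the solution of the given problem $BVI(F)$, on every admissible problem, if and only if $(C_1)$ holds and $h_{n0}\to0$.*

*Proof.* (a) The conditions follow from Lemmas 3.6 and 3.7, and Lemma 3.4(a) identifies the limit of $\{x^k\}$. The other three sequences have the same limit by (2.4) and Korpelevich's inequality. The operator $\Phi$ is strongly monotone with modulus $c_\partial\beta+1-c_\partial>0$.

(b) Necessity is Lemmas 3.6 and 3.7. Sufficiency is Lemmas 3.4(b) and 3.5.

(c) If $h_{n0}\to0$, then $h=0$ by (2.3). Thus $\Phi=F$, and Lemma 3.4(b) applies. Conversely, $(C_1)$ follows from Lemma 3.6. The problem with $C=\mathcal H$, $G=0$ and $F=I$ has bilevel solution $0$ and iterates $h_{n0}x^0$, so $h_{n0}\to0$. $\square$

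**Remark 3.9.** Part (a) applies even when no upper level was intended. If $\theta_k\equiv0$, then $c_\partial=0$ and the limit is $Pr_S(\sum_kc_kx^k)$. With $\tau_N=\sum_{k>N}c_k$, this limit lies within $2\tau_N\operatorname{dist}(x^0,S)$ of
$$Pr_S\Big(\tau_Nx^0+\sum_{k\le N}c_kx^k\Big).$$
So finitely many iterates determine the hidden anchor to any prescribed relative accuracy, uniformly over all problems.

The first consequence concerns Mann's process in its original form.

**Corollary 3.10.** *Let $\dim\mathcal H=\infty$, let $(a_{kj})$ be as in Algorithm 2.2, and let $\theta_k\equiv0$. The process*
$$x^k=T\Big(\sum_{j<k}a_{kj}x^j\Big)$$
*converges strongly to a fixed point, for every $x^0$ and every firmly nonexpansive $T:\mathcal H\to\mathcal H$ having one, if and only if $(C_1)$–$(C_3)$ hold. Its limit is then $Pr_{\mathrm{Fix}(T)}(\sum_kc_kx^k)$.*

*Proof.* Put $S=\mathrm{Fix}(T)$, $F=I$, $z^k=Tw^k$, $\kappa=\lambda_k=1$ and $r_k=\min\{1,\|w^k-z^k\|\}$. The conclusions of Lemma 3.1 hold by firm nonexpansiveness and the demiclosedness of $I-T$ [4]. Lemma 3.4 uses no other property of the step, so sufficiency and the formula for the limit follow.

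For necessity, use the test operators of Lemmas 3.6 and 3.7 with $L=1$. The mapping $T=I-G$ is firmly nonexpansive by the Baillon–Haddad theorem [4]. Both proofs apply with $y^k=w^k$. The only change is that $\eta_k$ has degree $k-1$. $\square$

**Corollary 3.11.** *Let $\dim\mathcal H=\infty$. Consider (1.1) with $w^1=x^0$, $\epsilon_k,\beta_k\ge0$, $\gamma_k>0$, and steps as in Algorithm 2.2. Define $a_1=1$ and $a_{k+1}=\epsilon_k+\beta_ka_k$.*

(i) *Strong convergence to a solution on all admissible problems requires $\sum\epsilon_k=\infty$ and $a_k\to0$.*

(ii) *If $\sum\epsilon_k=\infty$ and $a_k/\lambda_k^2\to0$, then $w^k\to Pr_S(x^0)$ on all admissible problems.*

*Proof.* Here $x^k=T_kw^k$ and $a_{k0}=a_k$. By Lemma 3.1(i), if $\{w^k\}$ converges to a solution, so does $\{x^k\}$. For $k\le N<n$,
$$c^N_{N+1,k}=a_{N+1,k},\qquad c^N_{n+1,k}=(1-\epsilon_n)c^N_{nk}+\epsilon_n1_{\{k=0\}}.$$
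Since $h_{nN}=c^N_{nN}$, condition $(C_2)$ holds. Moreover,
$$c^N_k=\Pi_Na_{N+1,k}+(1-\Pi_N)1_{\{k=0\}},\qquad\Pi_N=\prod_{n>N}(1-\epsilon_n).$$
If $\sum\epsilon_n<\infty$ and $(C_1)$ holds, then $c^N_k\to0$ for all $k\in E$, so $(C_3)$ fails. This proves (i).

If $\sum\epsilon_n=\infty$, then $c_0=1$. Given $j$, choose $m\ge j$ with $\epsilon_m>0$. For $n>m$,
$$a_{nj}\le\beta_{m+1}\cdots\beta_{n-1}\le a_n/\epsilon_m.$$
Lemma 3.4(b) now gives (ii). $\square$

Taking $\epsilon_k\equiv0$ and $\lambda_k\equiv1/(2L)$ disproves [1, Corollary 3.9], with the unspecified mapping in that statement read as the identity.

The last corollary treats two schemes with long memory. Convolution equations in continuous time, related to part (i), were studied in [3].

**Corollary 3.12.** *Let $\dim\mathcal H=\infty$ and $\inf_k\lambda_k>0$ in Algorithm 2.2.*

(i) *Let $(\pi_i)_{i\ge1}$ be a probability vector with $\pi_1>0$. Take $\theta_k\equiv0$ and $w^k=\sum_{i\ge1}\pi_ix^{k-i}$, where $x^j=x^0$ for $j<0$. The algorithm is convergent in $\mathcal H$ if and only if $\sum_ii\pi_i=\infty$. Its limit is then $Pr_S(x^0)$.*

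(ii) *With Cesàro weights $a_{kj}=1/k$, the algorithm converges strongly to the solution of $BVI(F)$ on all admissible problems if and only if $\theta_k\to0$ and $\sum_k\theta_k/k=\infty$.*

*Proof.* (i) Condition $(C_1)$ holds, and $h_0=1$. Put $m=\sum_ii\pi_i$. For $k\ge1$, the numbers $h_{nk}$ form the renewal sequence of the aperiodic law $\pi$. By the Erdős–Feller–Pollard theorem [11], they tend to $1/m$, with $1/\infty=0$.

If $m=\infty$, then $h=(1,0,0,\dots)$, so $(C_3)$ holds and $c_0=1$. If $m<\infty$, then $(hP)_k=1/m$ for $k\ge1$, and
$$(hP)_0=\frac1m\sum_{j\ge1}\sum_{i\ge j}\pi_i=1.$$
Thus $hP=h\ne0$. Theorem 3.8 gives the assertion.

(ii) By (2.1),
$$h_{n0}=(1-\theta_n)\prod_{j=1}^{n-1}\Big(1-\frac{\theta_j}{j+1}\Big).$$
Apply Theorem 3.8(c). $\square$
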